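\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cI}{\mathcal I}
\newcommand{\Esq}{E_{\rm sq}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}

\title{Sharp strong subadditivity and exact squashed entanglement\\
for two-mode squeezed light under pure loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One arm of a two-mode squeezed vacuum suffers pure loss, leaving a mode $B$. The lost light is shared between two parties $A$ and $C$ by an arbitrary quantum channel. We determine the optimal trade-off between the conditional entropies of $B$ given $A$ and given $C$, whose sum is the quantity bounded by strong subadditivity. At every finite energy the trade-off is attained by a beam splitter, although $A$ and $C$ may be infinite-dimensional and the channel need not be Gaussian. This gives a closed formula for the squashed entanglement of a two-mode squeezed vacuum after pure loss or quantum-limited amplification of one arm. It also shows that the Takeoka--Guha--Wilde bound is exactly the energy-constrained squashed entanglement of the pure-loss channel. The results follow from the exact minimum output conditional entropy of quantum-limited attenuators, amplifiers and phase conjugators, at given input energy and input conditional entropy, for any number of channel uses.
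\end{abstract}

\section{Introduction}

Strong subadditivity (SSA) of the von Neumann entropy $\cH$ \cite{LR} limits what two parties $A$ and $C$ can know at once about a third party $B$. With $\cH_{B|A}=\cH_{AB}-\cH_A$, it reads
\begin{equation}\label{SSA}
\cH_{B|A}+\cH_{B|C}\geq0 .
\end{equation}
Adesso and Simon \cite{AS} proved the same inequality for the log-determinant $\cM$ of covariance matrices, and derived from it a monogamy law for steering. They asked how far the log-determinant controls the von Neumann entropy, and called for strengthened inequalities that take physical constraints into account.

The best possible strengthening of Eq.~\eqref{SSA} has a precise meaning. Fix a pure state of three systems $PBQ$, and let any channel distribute $Q$ to $A$ and $C$. The infimum of the left-hand side is twice the \emph{squashed entanglement} of $PB$ \cite{CW},
\begin{equation}\label{Esq}
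\Esq(P:B)=\tfrac12\inf_{\rho_{PBA}}I(P:B|A),
\end{equation}
where $\rho_{PBA}$ runs over all extensions of $\rho_{PB}$. This entanglement measure is additive and monogamous, and it bounds secret key rates. It is hard to evaluate because nothing limits the size of $A$. The log-determinant analogue of the problem was solved by Lami, Hirche, Adesso and Winter \cite{LHAW}, and the entanglement of formation and entanglement cost of Gaussian states were determined recently \cite{A26,GA26}. To our knowledge, the squashed entanglement has not been evaluated for any Gaussian state that does not reduce to pure and separable ones.

The basic case is a two-mode squeezed vacuum with loss in one arm. Suppose that on average $K$ photons of that arm are kept and $N$ are lost, and let $g(n)=(n+1)\log(n+1)-n\log n$. The known bounds are
\begin{equation}\label{known}
\log\Big(1+\frac{2K}{N+1}\Big)\ \leq\ \Esq\ \leq\ g\Big(K+\frac N2\Big)-g\Big(\frac N2\Big).
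\end{equation}
The upper bound is due to Takeoka, Guha and Wilde \cite{TGW}, who sent the lost light through a balanced beam splitter; see also \cite{GEW,DSW}. The lower bound is due to De Palma \cite{DP}, and uses the conditional entropy power inequality \cite{DT}. At fixed transmissivity the two meet in the limit of infinite energy, and the value at finite energy was left open.

In this Letter we prove that the upper bound in Eq.~\eqref{known} is exact. For these states we find the whole optimal trade-off between the two terms of Eq.~\eqref{SSA}. The main step is a minimum output entropy theorem with quantum memory and an energy constraint, for the three quantum-limited phase-insensitive channels. Without memory, the corresponding problem was solved for one mode in \cite{DTG}, and the multimode entropy photon-number inequality is proved in the preprint \cite{EPnI}. A quantum memory changes the answer, and it makes the answer depend on the energy.

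Our proof uses the Fisher information method of Stam \cite{Stam}, brought to bosonic systems in \cite{KS,DMG,DT}. It also uses a flow towards the expected optimiser, as in heat flow proofs of Brascamp--Lieb inequalities \cite{CLL}. Two ingredients make it exact at finite energy. The flow adds noise that is correlated with a new quantum memory, and the Fisher inequality is applied with a separate weight for each operator ordering.

\section{Continuous variable systems and ordered variances}

Logarithms are natural, Hilbert spaces are separable, and the vacuum has covariance matrix (CM) $\mathbb I$. We write $\cM=\log\det V$ for a CM $V$. If $\cH_X<\infty$, we define $\cH_{X|A}=\cH_X-I(X:A)$ for any memory $A$. This quantity is concave, obeys $|\cH_{X|A}|\leq\cH_X$, and does not decrease under channels on $A$. If $XAC$ is pure, then $\cH_{X|A}=-\cH_{X|C}$ \cite{Kuz,Shi}. For finitely many modes together with a finite-dimensional system, the entropy is trace-norm continuous on sets of bounded mean photon number \cite{Wehrl}.

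We denote the average over $-1<t<1$ by $\av F=\frac12\int_{-1}^1F(t)\,dt$. Direct integration gives
\begin{equation}\label{gav}
g(n)=\av\log\frac{2n+1+t}{1+t}.
\end{equation}
The function
\begin{equation}\label{phi}
\varphi_K(n)=g(K+n)-g(n)=\av\log\Big(1+\frac{2K}{2n+1+t}\Big)
\end{equation}
is therefore strictly decreasing and strictly convex in $n\geq0$, for each $K>0$.

Let $x$, $v$ and $y$ be the annihilation operators of an input mode, a vacuum ancilla and an output mode. The three quantum-limited channels act as $\hat y=\sqrt\alpha\,x+\sqrt\beta\,\hat v$, according to the following table. Here $0<\eta<1$, $\kappa>1$ and $\eps=[\hat v,\hat v^\dagger]$.
\[
\begin{array}{l|ccccc}
 &\hat y&\hat v&\alpha&\beta&\eps\\\hline
\text{attenuator}&y&v&\eta&1-\eta&+1\\
\text{amplifier}&y&v^\dagger&\kappa&\kappa-1&-1\\
\text{conjugator}&y^\dagger&v^\dagger&\kappa-1&\kappa&-1
\end{array}
\]
The last two are the two outputs of a two-mode squeezer of gain $\kappa$. In arguments of the form $\pm t$ below, the lower sign applies to the conjugator only.

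For $K,N>0$, let $\Psi_{K,N}$ be the following pure Gaussian state of three modes $PBQ$. Take a two-mode squeezed vacuum with $K+N$ photons per arm. Call one arm $P$, and split the other into $B$, with $K$ photons, and $Q$, with $N$ photons. However finely an arm is split, any collection of its pieces has entropy $g$ of its total photon number. In terms of $\mathcal D=\sqrt{\det V}-1$ these states obey $\mathcal D_P=\mathcal D_B+\mathcal D_Q$, so they lie on the boundary of the physical region of pure three-mode states shown in \cite[Fig.~1]{AS}.

There is a second way to prepare $\Psi_{K,N}$. Take a two-mode squeezed vacuum on $XQ$ with $N$ photons per arm, and turn $X$ into $PB$ with a two-mode squeezer whose gain satisfies
\begin{equation}\label{gain}
K=(\kappa-1)(N+1).
\end{equation}
Indeed, both preparations give the same photon numbers, and the only other nonzero second moments are, up to conjugation, $\langle pb\rangle=\sqrt{K(K+N+1)}$, $\langle pq\rangle=\sqrt{N(K+N+1)}$ and $\langle b^\dagger q\rangle=\sqrt{KN}$. Thus $P$ is the output of an amplifier on $X$, and $B$ is the output of a conjugator on $X$.

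Finally, define the $t$-ordered second moment of an operator $O$ by
\[
S_t(O)=(1+t)\langle OO^\dagger\rangle+(1-t)\langle O^\dagger O\rangle .
\]
A \emph{standard pair} is a centred Gaussian state $\omega$ of two modes $Z$ and $E$ with the following form. The local CMs are $\nu\mathbb I$ and $\nu_E\mathbb I$, with $\nu_E>1$. The only correlation is $\langle z\hat e^\dagger\rangle=\gamma/2\in\mathbb R$, where $\hat e$ is either $e$ or $e^\dagger$. With $s=[\hat e,\hat e^\dagger]=\pm1$, its ordered conditional variance is
\begin{equation}\label{f}
f_\omega(t)=\min_{\mu\in\mathbb R}S_t(z-\mu\hat e)=\nu+t-\frac{\gamma^2}{\nu_E+st}.
\end{equation}
At $t=0$ this is the Schur complement used to test steering, and $2\log f_\omega(0)=\cM_{ZE}-\cM_E$. Sending $Z$ through one of the three channels gives another standard pair $\tilde\omega$. Since $S_t(\hat v)=1+\eps t$ and $S_t(O^\dagger)=S_{-t}(O)$,
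\begin{equation}\label{fout}
f_{\tilde\omega}(\pm t)=\alpha f_\omega(t)+\beta(1+\eps t).
\end{equation}

\section{Sharp strong subadditivity and related inequalities}

\begin{thm}[Sharp SSA under pure loss]\label{T1}
Let an arbitrary channel map the mode $Q$ of $\Psi_{K,N}$ to two systems $A$ and $C$. Then there is $n\in[0,N]$ such that
\begin{equation}\label{region}
\cH_{B|A}\geq\varphi_K(n),\qquad \cH_{B|C}\geq\varphi_K(N-n).
\end{equation}
For each $n$, both bounds are attained by the beam splitter that sends $n$ photons to $A$ and $N-n$ to $C$. In particular,
\begin{equation}\label{sharp}
\cH_{B|A}+\cH_{B|C}\geq2\,[\,g(K+N/2)-g(N/2)\,],
\end{equation}
with equality for the balanced beam splitter.
\end{thm}

The log-determinant version has a short proof, which shows what will be needed.

\begin{prop}[The trade-off for log-determinants]\label{P1}
Suppose in addition that $A$ and $C$ consist of finitely many modes with finite second moments. Then there is $n\in[0,N]$ such that
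\[
\tfrac12(\cM_{AB}-\cM_A)\geq\log\Big(1+\frac{2K}{2n+1}\Big),\qquad
\tfrac12(\cM_{BC}-\cM_C)\geq\log\Big(1+\frac{2K}{2(N-n)+1}\Big).
\]
\end{prop}

\begin{proof}
Use the second preparation. Let $V_{X|A}$ be the Schur complement of $V_A$ in $V_{XA}$, put $r_A=\sqrt{\det V_{X|A}}$, and define $r_C$ likewise. Then $r_A,r_C\leq2N+1$, and $r_Ar_C\geq1$ by \cite[Theorem~1]{AS}. So $r_A=(2(N-n)+1)/(2n+1)$ for some $n\in[0,N]$. Up to a reflection, $V_{B|A}=(\kappa-1)V_{X|A}+\kappa\mathbb I$. Minkowski's determinant inequality gives
\[
\sqrt{\det V_{B|A}}\geq(\kappa-1)r_A+\kappa=1+2K/(2n+1).
\]
The same step with $r_C\geq1/r_A$ gives the second bound.
\end{proof}

For the von Neumann entropy, the place of Minkowski's inequality is taken by the next result.

\begin{thm}[Minimum output entropy with quantum memory]\label{T2}
Let $\rho_{XA}$ be any state in which $X$ has $m$ modes and total mean photon number at most $mN$, where $N>0$. Send each mode of $X$ through the same quantum-limited channel, and call the output $Y$. Then, for each row of the table,
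\[
\cH_{X|A}\geq m\,h_{\rm in}\quad\Longrightarrow\quad\cH_{Y|A}\geq m\,h_{\rm out}.
\]
\[
\begin{array}{cllll}
 &\text{channel}&\text{range}&h_{\rm in}&h_{\rm out}\\\hline
{\rm(a)}&\text{amplifier}&0\leq n\leq N&g(N-n)-g(n)&g(K+N-n)-g(n)\\
{\rm(a)}&\text{conjugator}&0\leq n\leq N&g(N-n)-g(n)&g(K+n)-g(n)\\
{\rm(b)}&\text{attenuator}&n\geq0&g(N+n)-g(n)&g(\eta N+n)-g(n)\\
{\rm(c)}&\text{attenuator}&n\geq0&g(n)-g(N+n)&g((1-\eta)N+n)-g(N+n)
\end{array}
\]
Here $K=(\kappa-1)(N+1)$. In each row, a Gaussian state attains equality in the hypotheses and in the conclusion.
\end{thm}

For each channel the rows cover every possible value of $\cH_{X|A}$, except the value $0$ for the attenuator. There the limit $n\to\infty$ of (c) gives $\cH_{Y|A}\geq0$, which the vacuum attains.

The optimal states are $m$ copies of a two-mode state $\omega_{XE}$, cut from a two-mode squeezed vacuum. In each case $X$ has $N$ photons.
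\begin{itemize}
\item[(a)] $X$ is one arm, and $E$ is a piece of the other arm with $n$ photons.
\item[(b)] $X$ and $E$ are the two pieces of one arm, and $E$ has $n$ photons.
\item[(c)] $E$ is one arm, with $N+n$ photons, and $X$ is a piece of the other arm.
\end{itemize}
The tabulated entropies follow from purity and the rule for pieces of an arm. For $n$ in the interior of its range, we call $\omega$ an \emph{extremal pair}. It is a standard pair with $\nu=2N+1$. Put $r(t)=f_\omega(t)/(1+\eps t)$, with the sign $\eps$ of the corresponding channel. Eq.~\eqref{f} gives
\[
\begin{array}{c|cccccc}
 &\eps&s&\nu_E&\gamma^2&r(t)&\nu_0\\\hline
{\rm(a)}&-1&-1&2n+1&4n(N+1)&\dfrac{2(N-n)+1+t}{2n+1-t}&2(N-n)+1\\[2.2ex]
{\rm(b)}&+1&+1&2n+1&4nN&\dfrac{2(N+n)+1+t}{2n+1+t}&2(N+n)+1\\[2.2ex]
{\rm(c)}&+1&-1&2(N+n)+1&4N(N+n+1)&\dfrac{2n+1-t}{2(N+n)+1-t}&-(2n+1)
\end{array}
\]
where the last column defines $\nu_0$. In all cases $|\nu_0|>1$, the function $r$ is continuous and positive on $[-1,1]$, and
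\begin{equation}\label{r}
\frac1{r(t)}=\eps\Big(1-\frac{2N+1-\eps}{t+\nu_0}\Big).
\end{equation}
In particular, $\eps r$ is strictly decreasing.

To compare an arbitrary state with an extremal pair, we use one Fisher information for each ordering. For a state $\sigma=\sum_ip_i|i\rangle\langle i|$, a trace-class operator $G$ and $|t|<1$, let
\begin{equation}\label{var}
\cI_t(G;\sigma)=\sup_{O\ \rm bounded}\big[2\operatorname{Re}\tr(GO^\dagger)-S_t(O)\big]
=\sum_{i,j}\frac{|G_{ij}|^2}{(1+t)p_i+(1-t)p_j},
\end{equation}
with $0/0=0$. The second form follows by completing the square in each entry. These are the elementary forms from which monotone quantum metrics are built \cite{Petz,LRu}; a related decomposition is used for quantum convolutions in \cite{BM}. Restricting $O$ to a subsystem shows that $\cI_t$ does not increase when the same partial trace is applied to $G$ and $\sigma$.

For a state $\sigma$ of $m$ modes $z_1,\dots,z_m$ of finite energy and a memory, define
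\[
J_\sigma(t)=\frac1m\sum_{l=1}^m\cI_t([z_l,\sigma];\sigma).
\]
For faithful $\sigma$ we use a short notation. We write $\pi=p_i+p_j$, $\delta=p_i-p_j$ and $\mathsf z=\langle i|z_l|j\rangle$, and $\sum'$ stands for $m^{-1}\sum_{l,i,j}$. If $N$ is the photon number per mode, then
\begin{equation}\label{J}
J_\sigma(t)={\sum}'\frac{\delta^2|\mathsf z|^2}{\pi+t\delta},\qquad
{\sum}'\delta|\mathsf z|^2=1,\qquad {\sum}'\pi|\mathsf z|^2=2N+1 .
\end{equation}
The middle identity is the canonical commutation relation. We need three properties of $J$.

\begin{lemma}[Stam inequality at each ordering]\label{L1}
Let $\tilde\sigma$ be obtained by sending the $m$ modes of $\sigma$ through one of the three channels. For all $|t|<1$ and real $\vartheta$,
\[
J_{\tilde\sigma}(\pm t)\leq\frac{\vartheta^2}{\alpha}J_\sigma(t)+\frac{(1-\vartheta)^2}{\beta(1+\eps t)}.
\]
\end{lemma}

\begin{proof}
Adjoin the vacuum ancillas, so that the joint state is $\sigma_0=\sigma\otimes|0\rangle\langle0|$, and fix a mode $x=z_l$. Invert the beam splitter or squeezer. Up to linear operators of the discarded output, $x$ is $\sqrt\alpha\,\hat y$ and $\hat v$ is $\sqrt\beta\,\hat y$, each up to a sign. So there are signs $s_1,s_2$ such that
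\[
L=s_1\frac{\vartheta}{\sqrt\alpha}\,x+s_2\frac{1-\vartheta}{\sqrt\beta}\,\hat v
\]
equals $\hat y$ plus a linear operator of the discarded output. Tracing out the discarded outputs turns $[L,\sigma_0]$ into $[\hat y,\tilde\sigma]$. Hence $\cI_t([\hat y,\tilde\sigma];\tilde\sigma)\leq\cI_t([L,\sigma_0];\sigma_0)$.

In a product eigenbasis of $\sigma_0$, the operator $[x,\sigma_0]$ is diagonal in the ancilla and $[\hat v,\sigma_0]$ is off-diagonal. Their contributions to Eq.~\eqref{var} therefore add. From $[v,|0\rangle\langle0|]=-|0\rangle\langle1|$ and $[v^\dagger,|0\rangle\langle0|]=|1\rangle\langle0|$ we get $\cI_t([\hat v,\sigma_0];\sigma_0)=1/(1+\eps t)$. Average over $l$. For the conjugator, use also $\cI_t(G^\dagger;\tilde\sigma)=\cI_{-t}(G;\tilde\sigma)$.
\end{proof}

Call a state $\rho_{ZA}$ of $m$ modes and a memory \emph{regular} if three conditions hold: $A$ is finite-dimensional, all moments of the photon number are finite, and $\rho\geq c\,\theta^{\otimes m}\otimes\mathbb I$ for some $c>0$ and some thermal state $\theta$ other than the vacuum. The three channels preserve regularity.

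Given a regular $\rho$ and a standard pair $\omega_{Z'E}$, start from $\rho\otimes\omega^{\otimes m}$. Mix each $z_l$ with $z_l'$ on a beam splitter, and keep only the output $\sqrt T\,z_l+\sqrt{1-T}\,z_l'$. Let $\rho_T$ be the state of these outputs, again called $Z$, together with $A$ and the $m$ modes $E$. Put $h(T)=\cH_{Z|AE}(\rho_T)/m$. Then
\begin{equation}\label{ends}
h(1)=\cH_{Z|A}(\rho)/m,\qquad h(0)=\cH_{Z'|E}(\omega).
\end{equation}

\begin{lemma}[Entropy production with a Gaussian memory]\label{L2}
For $0<T<1$ the state $\rho_T$ is faithful, and $J_{\rho_T}$, taken with memory $AE$, is integrable. The function $h$ is continuous on $[0,1]$ and locally Lipschitz on $(0,1)$. For almost every $T$,
\begin{equation}\label{dB}
-T\frac{dh}{dT}=\av\big[f_\omega J_{\rho_T}\big]-1 .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Regularity.} The states $\rho_T$ are trace-norm continuous in $T$ and have bounded energy, so $h$ is continuous. Their marginal on $AE$ is constant.

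Put $u=\sqrt{1-T}$, and let $W$ be one plus the photon number operator of $ZE$. We have $\rho_T\geq c\,\tau_T^{\otimes m}\otimes\mathbb I$, where $\tau_T$ is the Gaussian state obtained by mixing $\theta$ with $\omega$. With $\Omega$ the symplectic form and $R=u\mathbb I\oplus\mathbb I$,
\[
V_{\tau_T}+i\Omega=\big[T(V_\theta+i\Omega)\oplus0\big]+R\,(V_\omega+i\Omega)\,R .
\]
Both terms are positive semidefinite. For $T>0$, a null vector has no $Z$ component by the first term, and then no $E$ component because $\nu_E>1$. So $\tau_T$ is faithful, and $-\log\tau_T$ is a quadratic Hamiltonian with coefficients continuous in $T$. By operator monotonicity of the logarithm,
\begin{equation}\label{logbound}
0\leq-\log\rho_T\leq c'\,W
\end{equation}
as quadratic forms, with $c'$ locally uniform in $T\in(0,1)$.

The beam splitters conserve the total photon number, and their generator is bounded by it. Hence $\rho_T$ has all moments finite, and $W^{1/2}\rho_TW^{1/2}$ is continuously differentiable in trace norm on $(0,1)$. Positivity of the relative entropy gives
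\[
\cH(\rho_{T'})-\cH(\rho_T)\leq-\tr[(\rho_{T'}-\rho_T)\log\rho_T].
\]
This bound, its version with $T$ and $T'$ exchanged, and Eq.~\eqref{logbound} show that $h$ is locally Lipschitz. At a point of differentiability, letting $T'\to T$ from both sides gives $m\,dh/dT=-\tr[(\partial_T\rho_T)\log\rho_T]$.

Fix $T\in(0,1)$ and write $\sigma=\rho_T=\sum_ip_i|i\rangle\langle i|$. Let $o$ be any creation or annihilation operator of $ZE$. Eq.~\eqref{logbound} gives $|\log p_i|\leq c'\langle i|W|i\rangle$ and $\sum_j|o_{ij}|^2|\log p_j|\leq c'\langle i|oWo^\dagger|i\rangle$. Therefore
\[
\sum_{i,j}(p_i+p_j)\big(1+|\log p_i|+|\log p_j|\big)|o_{ij}|^2\leq{\rm const}\cdot\tr(\sigma W^2)<\infty .
\]
With the Cauchy--Schwarz inequality, this makes all the sums below absolutely convergent.

\emph{Two operator identities.} Consider the characteristic function, with values in operators on $A$,
\[
\chi_T(\xi,\zeta)=\tr_{ZE}\Big[\rho_T\exp\sum_l\big(\xi_lz_l^\dagger-\bar\xi_lz_l+\zeta_l\hat e_l^\dagger-\bar\zeta_l\hat e_l\big)\Big].
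\]
By construction,
\[
\chi_T=\chi_\rho(\sqrt T\xi)\,\exp\Big(-\frac12\sum_l\big[u^2\nu|\xi_l|^2+\nu_E|\zeta_l|^2+u\gamma(\xi_l\bar\zeta_l+\bar\xi_l\zeta_l)\big]\Big).
\]
Differentiation yields
\begin{align*}
-T\partial_T\chi_T&=-\frac12\sum_l\Big[\xi_l\partial_{\xi_l}+\bar\xi_l\partial_{\bar\xi_l}+\nu|\xi_l|^2+\frac{\gamma}{2u}(\xi_l\bar\zeta_l+\bar\xi_l\zeta_l)\Big]\chi_T,\\
-2\partial_{\bar\zeta_l}\chi_T&=(\nu_E\zeta_l+u\gamma\xi_l)\chi_T .
\end{align*}
The maps $[z,\cdot]$, $[z^\dagger,\cdot]$, $\{z,\cdot\}$, $[\hat e,\cdot]$ and $\{\hat e,\cdot\}$ act on characteristic functions as $-\xi$, $-\bar\xi$, $-2\partial_{\bar\xi}$, $-s\zeta$ and $-2\partial_{\bar\zeta}$, respectively. The two equations thus say that
\begin{gather}
-T\partial_T\rho_T=-\frac14\sum_l\Big(\Big[z_l^\dagger,\ \{z_l,\sigma\}+\nu[z_l,\sigma]+\frac{s\gamma}{u}[\hat e_l,\sigma]\Big]+{\rm h.c.}\Big),\label{gen}\\
\{\hat e_l,\sigma\}+s\nu_E[\hat e_l,\sigma]+u\gamma[z_l,\sigma]=0.\label{score}
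\end{gather}

\emph{The derivative.} Put $\mathsf e=\langle i|\hat e_l|j\rangle$ and $\ell=\log(p_i/p_j)$. At a point of differentiability, Eq.~\eqref{gen} gives
\begin{equation}\label{two}
-T\frac{dh}{dT}=\frac12{\sum}'\ell\,(\nu\delta-\pi)|\mathsf z|^2+\frac{s\gamma}{2u}\operatorname{Re}{\sum}'\ell\,\delta\,\bar{\mathsf z}\mathsf e .
\end{equation}
Note that $\av[\delta/(\pi+t\delta)]=\ell/2$. This shows that $J_\sigma$ is integrable. It also gives
\[
\av\frac{(\nu+t)\delta^2}{\pi+t\delta}=\delta+\frac{\ell}{2}(\nu\delta-\pi).
\]
By Eq.~\eqref{J}, the first term of Eq.~\eqref{two} is then $\av[(\nu+t)J_\sigma]-1$.

For the second term, the matrix elements of Eq.~\eqref{score} read
\[
u\gamma\delta\,\mathsf z=(\pi-s\nu_E\delta)\,\mathsf e=\big[(\pi+t\delta)-s\delta(\nu_E+st)\big]\mathsf e .
\]
Multiply by $\delta\bar{\mathsf z}/[(\pi+t\delta)(\nu_E+st)]$ and sum. We have $\sum'\delta\,\bar{\mathsf z}\mathsf e=0$, because $\hat e_l$ commutes with $z_l^\dagger$. What remains is
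\[
\frac{u\gamma J_\sigma(t)}{\nu_E+st}=-s{\sum}'\frac{\delta^2\,\bar{\mathsf z}\mathsf e}{\pi+t\delta}.
\]
Averaging over $t$ shows that the second term of Eq.~\eqref{two} equals $-\gamma^2\av[J_\sigma/(\nu_E+st)]$. Adding the two terms gives Eq.~\eqref{dB}.
\end{proof}

The energy constraint enters through the last lemma.

\begin{lemma}[Monotonicity in the ordering]\label{L3}
Let $\omega$ be an extremal pair, and let $\sigma$ be a faithful state of $m$ modes and a memory, with exactly $N$ photons per mode on average. Put $w(t)=r(t)/(t+\nu_0)^2>0$. Then
\[
f_\omega(t)J_\sigma(t)-1=\eps\,w(t)\,\psi(t),
\]
where $\psi$ is nondecreasing on $(-1,1)$.
\end{lemma}

\begin{proof}
The weights $a=(\pi-\eps\delta)|\mathsf z|^2$ are nonnegative, and $\sum'a=2N+1-\eps$ by Eq.~\eqref{J}. The identity $(1+\eps t)\delta^2=\eps\delta(\pi+t\delta)-\eps\delta(\pi-\eps\delta)$ gives
\[
(1+\eps t)J_\sigma(t)=\eps\Big(1-{\sum}'\frac{a\,\delta}{\pi+t\delta}\Big).
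\]
Subtract Eq.~\eqref{r} and multiply by $r$:
\[
f_\omega J_\sigma-1=\eps\,r{\sum}'a\Big(\frac1{t+\nu_0}-\frac{\delta}{\pi+t\delta}\Big)
=\eps\,w{\sum}'a\,\frac{(\pi-\nu_0\delta)(t+\nu_0)}{\pi+t\delta}.
\]
The last fraction has derivative $(\pi-\nu_0\delta)^2/(\pi+t\delta)^2\geq0$ with respect to $t$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{T2})]
Take $n$ in the interior of its range, and let $\omega$ be the extremal pair. Define
\[
\vartheta(t)=\frac{\alpha r(t)}{\alpha r(t)+\beta},\qquad \lambda=\frac{\av(w\vartheta)}{\av w}\in[0,1].
\]
These do not depend on $\rho$. We shall prove the linear inequality
\begin{equation}\label{lin}
\frac{\cH_{Y|A}}m-h_{\rm out}\ \geq\ \lambda\Big(\frac{\cH_{X|A}}m-h_{\rm in}\Big).
\end{equation}
It implies the theorem for interior $n$. The endpoints follow by continuity of $h_{\rm in}$ and $h_{\rm out}$ in $n$, since $\lambda$ stays in $[0,1]$.

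Suppose first that $\rho$ is regular and has exactly $mN$ photons on average. Let $\tilde\rho$ and $\tilde\omega$ be the outputs of the channel. Build $\rho_T$ and $h$ from $(\rho,\omega)$, and build $\tilde\rho_T$ and $\tilde h$ from $(\tilde\rho,\tilde\omega)$. A beam splitter maps two vacuum ancillas to vacua, so $\tilde\rho_T$ is the output of the channel on $\rho_T$. Since $\omega$ is centred, $\rho_T$ has $mN$ photons in $X$ for every $T$.

Apply Lemma~\ref{L1} with $\vartheta=\vartheta(t)$. Multiply by $f_{\tilde\omega}(\pm t)$, which equals $(1+\eps t)(\alpha r+\beta)$ by Eq.~\eqref{fout}. The result is
\[
f_{\tilde\omega}(\pm t)J_{\tilde\rho_T}(\pm t)-1\leq\vartheta(t)\big[f_\omega(t)J_{\rho_T}(t)-1\big].
\]
Lemmas~\ref{L2} and~\ref{L3} now give, for almost every $T$,
\begin{equation}\label{cheb}
-T\frac{d}{dT}(\tilde h-\lambda h)\leq\av\big[(\vartheta-\lambda)(f_\omega J_{\rho_T}-1)\big]=\av\big[w\,\eps(\vartheta-\lambda)\,\psi\big].
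\end{equation}
The function $\eps(\vartheta-\lambda)$ is continuous and decreasing, because $\eps r$ is. Its $w$-weighted mean is zero, so it vanishes at some $t_0\in(-1,1)$. For the same reason we may replace $\psi$ by $\psi-\psi(t_0)$ in Eq.~\eqref{cheb}. The integrand is then nonpositive everywhere. Hence $\tilde h-\lambda h$ is nondecreasing on $[0,1]$. Comparing $T=1$ with $T=0$ by Eq.~\eqref{ends} proves Eq.~\eqref{lin}.

Next let $\rho$ be any state with finite-dimensional $A$ and at most $mN$ photons. Measure whether $X$ has more than $k$ photons, and reset $X$ to the vacuum if it does. This gives a state $\rho_k$ with $mN_k\leq mN$ photons. Let $\theta_k$ be thermal with $N_k+k(N-N_k)\geq N$ photons. The states
\[
\Big(1-\frac1k\Big)\rho_k+\frac1k\,\theta_k^{\otimes m}\otimes\frac{\mathbb I}{\dim A}
\]
are regular, have exactly $mN$ photons, and converge to $\rho$ in trace norm. Their input and output energies are bounded, so Eq.~\eqref{lin} passes to the limit.

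Finally, truncate an infinite-dimensional $A$ in the same way, using any basis. This leaves $\cH_X$ and $\cH_Y$ unchanged. The mutual informations $I(X:A)$ and $I(Y:A)$ converge, by data processing and lower semicontinuity. So Eq.~\eqref{lin} holds in general.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{T1})]
Giving the environment of the channel to $C$ can only lower $\cH_{B|C}$. We may therefore assume that $Q\to AC$ is an isometry. In the second preparation of $\Psi_{K,N}$, the state of $XAC$ is then pure and $X$ is thermal with $N$ photons. Since $|\cH_{X|A}|\leq g(N)$, there is $n\in[0,N]$ with
\[
\cH_{X|A}=g(N-n)-g(n),\qquad \cH_{X|C}=-\cH_{X|A}=g(n)-g(N-n).
\]
Apply Theorem~\ref{T2} to the conjugator $X\to B$, once with memory $A$ and parameter $n$, and once with memory $C$ and parameter $N-n$. This gives Eq.~\eqref{region}. For a beam splitter, $A$, $B$ and $C$ are pieces of one arm, so equality holds. Eq.~\eqref{sharp} follows from the convexity of $\varphi_K$.
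\end{proof}

Theorem~\ref{T1} can be read as a monogamy law. By data processing, $\varphi_K(N)\leq\cH_{B|A}\leq\varphi_K(0)$. So there is a unique $n_A\in[0,N]$ with $\cH_{B|A}=\varphi_K(n_A)$. It is the number of photons of $Q$ that would be as informative about $B$ as the system $A$ is. With $n_C$ defined likewise, the theorem says that every channel $Q\to AC$ obeys
\[
n_A+n_C\leq N .
\]

\section{Comparison with the log-determinant}

By Eq.~\eqref{gav} and Williamson's theorem, a Gaussian state with CM $V$ has entropy
\[
\cH_V=\frac12\av\log\frac{\det(V+it\Omega)}{\det(\mathbb I+it\Omega)}.
\]
We claim no novelty for this identity; see \cite{Rub} for integral representations of Gaussian entropies. The log-determinant is the $t=0$ member of the family being averaged. In the same way, the bounds of Proposition~\ref{P1} are the $t=0$ values of the integrand in Eq.~\eqref{phi}. By strict convexity in $t$, the bounds of Theorem~\ref{T1} are strictly larger at each $n$.

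The identity alone cannot prove Theorem~\ref{T1}. At fixed CM, Gaussian states \emph{maximise} the conditional entropy \cite{EW}, whereas we need a lower bound for every state. Lemma~\ref{L2} is what carries the average over orderings beyond Gaussian states.

A similar comparison applies to Theorem~\ref{T2}. All its rows have the form
\[
h_{\rm in}=\av\log r,\qquad h_{\rm out}=\av\log(\alpha r+\beta).
\]
Since $r$ is not constant, Jensen's inequality gives $h_{\rm out}>\log(\alpha e^{h_{\rm in}}+\beta)$. The right-hand side is the bound supplied by the conditional entropy power inequality \cite{DT}, which has the same form as Minkowski's inequality. Each row of Theorem~\ref{T2} is thus a strict improvement on it. As $N\to\infty$ with $h_{\rm in}$ fixed, $r$ tends to a constant and the two bounds merge.

The memory is essential. For $\cH_{X|A}=0$, the minimum for the amplifier and the conjugator is $\varphi_K(N/2)$ per mode. Without memory, the minimum output entropy is $g(\kappa-1)$ \cite{GGCH}. By Eqs.~\eqref{gav} and~\eqref{gain},
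\begin{equation}\label{strict}
\varphi_K(N/2)=\av\log\Big(1+\frac{2K}{N+1+t}\Big)<\av\log\Big(1+\frac{2K}{(N+1)(1+t)}\Big)=g(\kappa-1).
\end{equation}
The inequality holds because one strictly convex function is averaged over two intervals with the same centre, and the second interval is longer.

\section{Applications to squashed entanglement}

We treat the bipartite and multipartite cases together. Split the mode $B$ of $\Psi_{K,N}$ by beam splitters into $B_1,\dots,B_k$, with positive photon numbers $K_1+\dots+K_k=K$. This is the state distributed by a pure-loss broadcast channel \cite{STW}. Its multipartite squashed entanglement \cite{Yang,AHS} is
\[
\Esq(P:B_1:\dots:B_k)=\frac12\inf_A\Big[\cH_{P|A}+\sum_{j=1}^k\cH_{B_j|A}-\cH_{PB_1\dots B_k|A}\Big],
\]
where the infimum is over all extensions. For $k=1$ this is Eq.~\eqref{Esq}.

\begin{thm}[Squashed entanglement under pure loss]\label{T3}
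For the state $\Psi_{K,N}$,
\begin{equation}\label{formula}
\Esq(P:B)=g\Big(K+\frac N2\Big)-g\Big(\frac N2\Big).
\end{equation}
More generally,
\[
\Esq(P:B_1:\dots:B_k)=\frac12\min_{0\leq n\leq N}\Big[\varphi_K(N-n)+\sum_{j=1}^k\varphi_{K_j}(n)\Big].
\]
In both cases the infimum is attained by a one-mode Gaussian extension.
\end{thm}

\begin{proof}
Every extension arises from a channel $Q\to A$, since $Q$ purifies the other modes. In the second preparation, $PB_1\dots B_k$ is an isometric image of $X$. Hence, for some $n\in[0,N]$,
\[
\cH_{PB_1\dots B_k|A}=\cH_{X|A}=g(N-n)-g(n).
\]
The map $X\to P$ is the amplifier of gain $\kappa$, so Theorem~\ref{T2} gives $\cH_{P|A}-\cH_{X|A}\geq\varphi_K(N-n)$. A conjugator of gain $\kappa$ followed by an attenuator is a conjugator of gain $1+\eta(\kappa-1)$. So $X\to B_j$ is the conjugator of gain $1+K_j/(N+1)$, and $\cH_{B_j|A}\geq\varphi_{K_j}(n)$. All these bounds are equalities when $A$ is a piece of $Q$ with $n$ photons. For $k=1$, convexity places the minimum at $n=N/2$.
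\end{proof}

The value in Eq.~\eqref{formula} differs from the usual entropic bounds on $\Esq$. It is strictly larger than the coherent information $\cH_P-\cH_{PB}=\varphi_K(N)$. It is strictly smaller than $\frac12I(P:B)=\frac12[\varphi_K(0)+\varphi_K(N)]$. By Eq.~\eqref{strict}, it is also strictly smaller than the entanglement of formation, which is $g(\kappa-1)$ \cite{GGCH}.

We turn to channels. Let $\Esq(\Lambda,N_S)$ be the supremum of the squashed entanglement between a reference and the output of a one-mode channel $\Lambda$, over pure inputs with mean photon number at most $N_S$. It bounds the energy-constrained secret key and quantum capacities assisted by two-way classical communication \cite{TGW,DSW}.

\begin{thm}[Energy-constrained squashed entanglement of quantum-limited channels]\label{T4}
Let $N_S>0$. For the attenuator of transmissivity $\eta$,
\[
\Esq(\Lambda,N_S)=g\Big(\frac{1+\eta}2N_S\Big)-g\Big(\frac{1-\eta}2N_S\Big).
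\]
For the amplifier of gain $\kappa$,
\[
\Esq(\Lambda,N_S)=g\Big(N_S+\frac{\kappa-1}2(N_S+1)\Big)-g\Big(\frac{\kappa-1}2(N_S+1)\Big).
\]
Both suprema are attained by the two-mode squeezed vacuum.
\end{thm}

\begin{proof}
Send in one arm of the two-mode squeezed vacuum with $N_S$ photons, and call the environment $Q$. The attenuator produces $\Psi_{K,N}$ with $K=\eta N_S$ and $N=(1-\eta)N_S$, where $P$ is the reference. The amplifier produces $\Psi_{K,N}$ with $K=N_S$ and $N=(\kappa-1)(N_S+1)$, where $B$ is the reference. This is the second preparation with the roles of $B$ and $Q$ exchanged. Theorem~\ref{T3} gives the stated values as lower bounds.

The matching upper bounds are known \cite{TGW,GEW,DSW}, and we recall the argument. Split the environment into $A$ and $C$ on a balanced beam splitter. For any input, this bounds the squashed entanglement by $\frac12(\cH_{Y|A}+\cH_{Y|C})=\cH_{Y|A}$. That quantity is concave and phase invariant as a function of the input state. We may therefore average over phases, after which the input has the CM of a thermal state. By Gaussian extremality \cite{EW}, the thermal state itself maximises $\cH_{Y|A}$. Its value is $\av\log[1+2K/(N+1+t)]$, with $K$ and $N$ as above. For both channels, the fraction increases with the input photon number.
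\end{proof}

The finite-energy rate--loss bound of Takeoka, Guha and Wilde is therefore the exact squashed entanglement of the pure-loss channel. No other squashing channel, Gaussian or not, can lower it.

\section{Conclusions}

We have found the optimal form of strong subadditivity for a two-mode squeezed vacuum with pure loss in one arm, and with it the squashed entanglement of that state. The log-determinant inequality of \cite{AS} predicts the right optimiser, a beam splitter. Extending the argument to every operator ordering proves the prediction for the von Neumann entropy, against arbitrary quantum memories.

We have not determined the squashed entanglement of general Gaussian states. Lemma~\ref{L2} holds for every standard pair, and the proof of Lemma~\ref{L1} adapts to a thermal ancilla. The final comparison, however, uses the single pole in Eq.~\eqref{r} and the monotonicity of $\vartheta$, and both rely on the ancilla being in the vacuum. The thermal attenuator is the natural next case. Another is the trade-off when the lost light is shared among three or more parties.

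\end{document}
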